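# Stochastic Approximation of Fixed Points with an Unknown Modulus of Weak Contraction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The best steps in the projected stochastic approximation method of Alber, Chidume and Li depend on the modulus of weak contraction. We study what is lost when the modulus is unknown. For a modulus of order $t^p$ the optimal mean square error is of order $n^{-1/p}$.

On explicit examples in $\ell_2$, the last iterate generated by a fixed step sequence attains this order for at most one $p$. No rule with nonincreasing data-dependent steps makes the last iterate optimal in the worst case for two values of $p$. Deterministic steps that depend on the horizon, followed by any convex averaging, are optimal for at most countably many $p$. For almost every $p$ their squared error is not $o((\ln n/n)^{1/p})$, and this bound is sharp.

These losses belong to the method and not to the problem. We construct a procedure that uses only bounds on the noise variance and on the diameter of the domain, and adapts to every modulus with no logarithmic loss. It also gives a logarithm-free adaptive rate in stochastic convex minimization under growth of unknown order at least two.

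**Keywords:** Hilbert Spaces; Stochastic Approximation; Weakly Contractive Operators; Lower Bounds; Step Sizes; Adaptation; Resolvents

## 1. Introduction

We consider the equation

$$x=Tx, \tag{1.1}$$

where $T:G\to H$, $H$ is a real separable Hilbert space, and $G\subset H$ is closed and convex with diameter at most $D$. A solution $x^*\in G$ is assumed to exist, and we write $F=I-T$. The question is how accurately $x^*$ can be found from noisy values of $F$ when the strength of contraction of $T$ is not known.

A *modulus* is a continuous increasing function $\phi$ with $0<\phi(t)\le t$ for $t>0$. In examples we specify it only on the distances that occur in $G$.

**Definition 1.1.** [1,2] The mapping $T$ is *weakly contractive with modulus* $\phi$ if

$$\|Tx-Ty\|\le\|x-y\|-\phi(\|x-y\|),\qquad x,y\in G. \tag{1.2}$$

**Definition 1.2.** [1] A nonexpansive mapping $T$ is *weakly sub-contractive with modulus* $\phi$ if

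$$\langle Fx,x-x^*\rangle\ge\|x-x^*\|\,\phi(\|x-x^*\|),\qquad x\in G. \tag{1.3}$$

For this second class we also require $\phi(t)/t$ to be nondecreasing. This follows from the convexity of $s\mapsto\sqrt s\,\phi(\sqrt s)$ assumed in [1].

The $k$-th observation, taken at a point $x\in G$, is $Fx+\xi_k$. The errors $\xi_k$ are independent and

$$E[\xi_k]=0,\qquad E\|\xi_k\|^2\le\sigma^2. \tag{1.4}$$

Alber, Chidume and Li [1] studied the algorithm

$$x_{k+1}=Pr_G\big(x_k-\alpha_k(Fx_k+\xi_k)\big),\qquad x_1\in G, \tag{1.5}$$

where $Pr_G$ is the metric projection. For $\phi(t)=t^p$, $p=2\nu-1>1$, and $\alpha_k=bk^{-\kappa}$, their Corollary 4.6 gives a mean square error $O(n^{-a})$ with

$$a=\min\Big\{\frac{2\kappa}{p+1},\ \frac{2(1-\kappa)}{p-1}\Big\}. \tag{1.6}$$

The largest value is $a=1/p$, which no method can exceed (Remark 2.3). It requires $\kappa=(p+1)/(2p)$, so $p$ has to be known. We obtain the following results when it is not.

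1) Every deterministic step sequence is subject to the bound (1.6) on the exponent of the last iterate, with a single $\kappa$ for all $p$ (Theorem 3.1). A polynomial loss in the last iterate remains if the steps depend on the observations but never increase (Theorem 3.3).

2) If deterministic steps may depend on the horizon $n$, the loss consists in replacing $n$ by $n/\ln n$. Even a choice of the output from the convex hull of the iterates, made with knowledge of $x^*$, does not avoid it (Section 4).

3) A different procedure, which knows $G$, $n$, $\sigma$ and $D$, has mean square error at most $Cr^2$ whenever $\phi(r)\ge(\sigma+D)/\sqrt n$. Here $C$ is an absolute constant (Theorem 5.4).

Let us compare this with earlier work. In convex minimization, Juditsky and Nesterov [3] adapt to unknown parameters of uniform convexity at the cost of a logarithmic factor. Carmon and Hinder [4] reduce the cost to doubly logarithmic factors for unknown strong convexity. Adaptive bisection methods on the line are studied in [5,6]. The averaging theorem of Polyak and Juditsky [7] is asymptotic and needs a nondegenerate derivative at the root.

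For operators one can adapt by making the residual small, because $\phi(\|x-x^*\|)\le\|Fx\|$. The near-optimal residual methods [8-10] lose logarithmic factors, and some such loss is unavoidable in the general residual problem [11]. Shehu [12] obtains the logarithm-free rate for an unknown contraction factor when $T$ is affine. His corresponding result for nonlinear contractions uses a known bound on the factor. We know of no earlier logarithm-free nonasymptotic bound for general nonlinear strict contractions in Hilbert space with an unknown factor. Theorem 5.4 contains this case.

The closest lower bounds for step schedules concern quadratic problems. Ge, Kakade, Kidambi and Netrapalli [13] show that horizon-free schedules are suboptimal infinitely often. Pan, Ye and Zhang [14] show that the logarithm in the rate of the particular step decay schedule cannot be removed. Theorem 4.1 applies to all deterministic schedules and all convex averages.

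## 2. Auxiliary Inequalities and Test Mappings

**Lemma 2.1.** *Let $T$ be weakly contractive or weakly sub-contractive with modulus $\phi$. If $x\in G$ and $\|x-x^*\|\ge r>0$, then*

$$\langle Fx,x-x^*\rangle\ge\frac{\phi(r)}{2r}\|x-x^*\|^2. \tag{2.1}$$

**Proof.** In the sub-contractive case this follows from (1.3) and the monotonicity of $\phi(t)/t$. In the other case put $d=\|x-x^*\|$ and cut the segment $[x^*,x]$ into $k=\lfloor d/r\rfloor\ge d/(2r)$ equal parts. Applying (1.2) to each part gives $\|Tx-x^*\|\le d-k\phi(r)$. Hence $\langle Fx,x-x^*\rangle\ge dk\phi(r)$. □

For $p\ge1$ and $x$ in the unit ball of a Hilbert space, put

$$T_px=x-\frac{\|x\|^{p-1}x}{2p},\qquad f_p(t)=\frac{t^p}{2p},\qquad\phi_p(t)=\frac1p\Big(\frac t4\Big)^p.$$

**Lemma 2.2.** *On the unit ball, $T_p$ is weakly contractive with modulus $\phi_p$.*

**Proof.** The derivative of $I-T_p$ at $x$ is self-adjoint, with spectrum between $\|x\|^{p-1}/(2p)$ and $1/2$. Thus $\|T_p'(x)\|\le1-\|x\|^{p-1}/(2p)$. On at least half of any segment of length $t$ we have $\|x\|\ge t/4$. Integration along the segment gives (1.2). □

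**Remark 2.3.** Let $n\ge4p^2$. On $[0,1]$ the mappings $T_p$ and $T_p+n^{-1/2}$ have the same modulus, and their fixed points are $0$ and $(2p/\sqrt n)^{1/p}$. With standard Gaussian errors, the two laws of $n$ adaptively chosen observations have Kullback-Leibler divergence $1/2$. By Le Cam's standard two-point bound, every method has worst-case mean square error at least $cn^{-1/p}$.

We now define the *test problem with exponent $p$*. Let $e_0,e_1,\dots$ be an orthonormal basis of $\ell_2$, and put

$$\mathcal L=\{se_0+z:\ z\perp e_0,\ \|z\|\le s\},\qquad G_0=\{x\in\mathcal L:\|x\|\le1\}.$$

Take $G=G_0$, $T=T_p$, $x_1=(e_0+e_1)/\sqrt2$ and $\xi_k=\pm e_{k+1}$ with independent fair signs. Then $T$ maps $G_0$ into itself, $x^*=0$ and $\sigma=1$. Only $T$ depends on $p$.

Write $\rho_k=\|x_k\|$ for the iterates of (1.5). The next two lemmas hold for every realization of the signs and for all numbers $\alpha_k\ge0$.

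**Lemma 2.4.** *In the test problem $\langle x_k,e_0\rangle=\rho_k/\sqrt2$, and $\rho_{k+1}=\min\{1,\rho'\}$, where $\rho'$ is the positive root of*

$$\rho'=\rho_k-\alpha_kf_p(\rho_k)+\frac{\alpha_k^2}{2\rho'}. \tag{2.2}$$

*If $\rho_{k+1}<\rho_k$, then*

$$\rho_k-\rho_{k+1}\le\alpha_kf_p(\rho_k),\qquad\alpha_k\le2\rho_kf_p(\rho_k),\qquad\rho_k\le\tfrac98\rho_{k+1}. \tag{2.3}$$

*Moreover, $\rho_n^2\ge n^{-1/p}$ for all $n$.*

**Proof.** Projection onto $G_0$ is projection onto $\mathcal L$ followed by projection onto the unit ball. Indeed, at the resulting point the two displacements are normal to the cone and to the ball, respectively.

Suppose by induction that $x_k=\rho_k(e_0+\zeta)/\sqrt2$, where $\rho_k>0$ and $\zeta$ is a unit vector in the span of $e_1,\dots,e_k$. Put $\beta=\rho_k-\alpha_kf_p(\rho_k)$. The point to be projected is $se_0+z$ with

$$s=\beta/\sqrt2,\qquad\|z\|=(\beta^2/2+\alpha_k^2)^{1/2}\ge|s|.$$

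Its projection onto $\mathcal L$ is $\frac12(s+\|z\|)(e_0+z/\|z\|)$. This point has norm $\rho'=\frac12\big(\beta+\sqrt{\beta^2+2\alpha_k^2}\big)>0$, which completes the induction and proves (2.2).

If $\rho_{k+1}<\rho_k$, then $\rho_{k+1}=\rho'$ and

$$0<\rho_k-\rho_{k+1}=\alpha_kf_p(\rho_k)-\frac{\alpha_k^2}{2\rho_{k+1}}\le\frac12\rho_{k+1}f_p(\rho_k)^2.$$

Since $f_p(\rho_k)\le1/2$, this gives (2.3). It also shows that for every $k$

$$\rho_{k+1}^{-2p}\le\rho_k^{-2p}\exp\big(\rho_k^{2p}/(4p)\big)\le\rho_k^{-2p}+1.$$

As $\rho_1=1$, the last assertion follows. □

The next lemma says that the iterates can cross a given scale only by using enough steps that are small for that scale.

**Lemma 2.5.** *Let $0<R<1$ and $g=R^p$. If $\min_{k\le n+1}\rho_k\le R/2$, then*

$$\sum_{k=1}^n\frac{\alpha_k}R\,\mathbf 1\Big\{\frac{\alpha_k}R\le g\Big\}\ge\frac1{2g}. \tag{2.4}$$

**Proof.** Let $k_1$ be the first index with $\rho_{k_1}\le R/2$, and let $k_0<k_1$ be the last earlier index with $\rho_{k_0}>R$. By (2.3), $\rho_{k_0+1}\ge8R/9$. So the steps $k_0<k<k_1$ decrease the norm by at least $R/4$ in total.

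For these steps $\rho_k\le R$ and $f_p(\rho_k)\le g/2$. By (2.3), such a step can decrease the norm only if $\alpha_k\le gR$, and then by at most $\alpha_kg/2$. □

## 3. Lower Estimates for Horizon-Free Steps

For deterministic steps the numbers $\rho_n$ are not random, by (2.2). Define the rate exponent of the test problem by

$$a(p)=\liminf_{n\to\infty}\frac{\ln(1/\rho_n^2)}{\ln n}.$$

**Theorem 3.1.** *For every deterministic sequence $\alpha_k\ge0$ there is $\kappa\in[0,1]$ such that, for all $p\ge1$,*

$$(p+1)\,a(p)\le2\kappa,\qquad(p-1)\,a(p)\le2(1-\kappa). \tag{3.1}$$

*In particular, $a(p)=1/p$ for at most one $p$.*

**Proof.** Put

$$A_n=\sum_{k\le n}\alpha_k,\qquad\theta=\limsup_{n\to\infty}\frac{\ln(1+A_n)}{\ln n},\qquad\kappa=\max\{0,1-\theta\}.$$

We may assume $a(p)>0$. Take $0<a<a(p)$. Then $a<1/p$ by Lemma 2.4, and $\rho_k\le k^{-a/2}$ for all large $k$.

For large $n$ put $r=n^{-a/2}$ and $\Sigma=\sum_{n\le k<2n}\alpha_k$. In this range (2.2) holds with $\rho'=\rho_{k+1}$. Summing it and using the Cauchy-Schwarz inequality, we get

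$$\frac{\Sigma^2}{2rn}\le\sum_{n\le k<2n}\frac{\alpha_k^2}{2\rho_{k+1}}\le r+\frac{r^p\Sigma}2.$$

Since $\sqrt n\,r^p\ge1$, it follows that $\Sigma\le\sqrt{2n}\,r+nr^{p+1}\le3nr^{p+1}$. Summation over dyadic blocks gives $\theta\le1-a(p+1)/2$. Hence $\kappa=1-\theta\ge a(p+1)/2$.

Lemma 2.5 with $R=2r$ gives $A_n\ge(2r)^{1-p}/2$, so $\theta\ge a(p-1)/2$. Letting $a\uparrow a(p)$ proves (3.1). Finally, $a(p)=1/p$ forces $\kappa=(p+1)/(2p)$. □

**Remark 3.2.** Thus irregular or nonmonotone step sequences cannot improve the exponents (1.6) for one $p$ without worsening them for another. For $p=1$ and $\alpha_k=bk^{-\kappa}$ the theorem gives $a(1)\le\kappa$. The factor $(s-1)^{-1}$ in [1, Corollary 4.4] should therefore be read as $(s-1)^{-\kappa}$.

We next allow feedback. A *nonincreasing rule* chooses $\alpha_k$ as a measurable function of the first $k$ observations and an independent random seed, subject to $\alpha_1\ge\alpha_2\ge\dots\ge0$. Kesten's rule [15] is an example. So is any rule that lowers the step when a test detects stagnation and never raises it.

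Take the domain $G_1=G_0\times[0,1]\subset\ell_2\oplus\mathbb R$ and the initial point $((e_0+e_1)/\sqrt2,\,0)$. For a given rule, let $W_n(p)$ be the supremum of the mean square error of the $n$-th iterate. The supremum is over all weakly contractive self-mappings of $G_1$ with modulus $\frac13\phi_p(t/2)$ and all errors satisfying (1.4) with $\sigma^2=2$.

**Theorem 3.3.** *Let $1\le p<q$ and $a,b>0$. If a nonincreasing rule satisfies $W_n(p)=O(n^{-a})$ and $W_n(q)=O(n^{-b})$, then*

$$b\le\frac2{aq(p+1)+q-1}. \tag{3.2}$$

*In particular, $a=1/p$ implies $b\le2/(2q-1+q/p)<1/q$.*

**Proof.** For $s\ge p$ and $r\in[0,1]$ define

$$U_{s,r}(x,y)=\big(T_px,\ r+T_s(y-r)\big).$$

This is a self-mapping of $G_1$ with fixed point $(0,r)$. If two points are at distance $t$, then in one component they are at a distance $t'\ge t/\sqrt2$. Since $\phi_p\ge\phi_s$, Lemma 2.2 shows that the squared distance drops by at least $t'\phi_s(t')$. The distance therefore drops by at least $t'\phi_s(t')/(2t)\ge\frac13\phi_s(t/2)$. So $U_{s,r}$ is admissible for $W_n(s)$.

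First run the rule on $U_{p,0}$ with errors $(\pm e_{k+1},0)$. The second components of all iterates and observations vanish, and the first components obey Lemma 2.4. If $\rho_{m+1}<1$, let $k\le m$ be the last index with $\rho_{k+1}<\rho_k$. Then $\rho_{k+1}\le\rho_{m+1}$, and (2.3) gives

$$\alpha_m\le\alpha_k\le\rho_k^{p+1}\le(2\rho_{m+1})^{p+1}.$$

Put $\kappa=a(p+1)/2$. By Markov's inequality there is $C$ such that, for all large $m$,

$$P(\alpha_m\le Cm^{-\kappa})\ge1/2. \tag{3.3}$$

Now put $g=m^{-1/2}$, define $r$ by $f_q(r)=g$, and run the rule on $U_{q,r}$. Keep the same seed and the same signs. We hide the second component by errors that cancel it except on rare occasions, a standard device (see, for example, [16]). For $k\le m$ let the second component of the error be, independently,

$$g\ \text{ with probability }1-1/m,\qquad-(m-1)g\ \text{ with probability }1/m.$$

For $k>m$ let it be zero. Its mean is zero and its variance is at most one.

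With probability $(1-1/m)^m\ge1/4$ the first $m$ of these errors all equal $g$. At $y=0$ the second component of $I-U_{q,r}$ equals $-g$. On this event, therefore, the first $m$ observations and steps coincide in the two runs. The event is independent of the seed and the signs. By (3.3), with probability at least $1/8$ the second components satisfy $y_1=\dots=y_{m+1}=0$ and all later steps are at most $Cm^{-\kappa}$.

In that case each later step raises $y_k$ by at most $Cm^{-\kappa}g$, as long as $y_k\le r$. Hence $y_N\le r/2$ for $N=\lceil rm^\kappa/(2Cg)\rceil$, and $W_N(q)\ge r^2/32$. Since

$$r^2\asymp m^{-1/q},\qquad N\asymp m^{\kappa+(q-1)/(2q)},$$

letting $m\to\infty$ gives (3.2). □

For example, a nonincreasing rule that is optimal for strict contractions has exponent at most $1/4$, instead of $1/3$, for the cubic modulus. This is the modulus of the example $\sin x$ in [1].

## 4. Sharp Estimates for Steps Depending on the Horizon

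Now the deterministic steps $\alpha_1,\dots,\alpha_n$ may depend on $n$, and any average of the iterates may be reported. In the test problem put

$$\Delta_n(p)=\operatorname{dist}\big(x^*,\operatorname{conv}\{x_1,\dots,x_{n+1}\}\big).$$

Looking at the coordinate along $e_0$, we obtain from Lemma 2.4

$$\Delta_n(p)\ge2^{-1/2}\min_{k\le n+1}\rho_k. \tag{4.1}$$

Let $\pi$ be the probability measure $dp/p^2$ on $[1,\infty)$.

**Theorem 4.1.** *Let $n\ge2$, $0<\varepsilon\le1/2$ and $\alpha_1,\dots,\alpha_n\ge0$. For all $p$ outside a set of $\pi$-measure at most $6\varepsilon$, and for every realization of the errors in the test problem,*

$$\Delta_n(p)^2\ge\frac18\Big(\frac{\varepsilon\ln n}n\Big)^{1/p}. \tag{4.2}$$

**Proof.** Put $g=(\varepsilon\ln n/n)^{1/2}$, so that $g\le n^{-1/3}$, and put $R=R(p)=g^{1/p}$. Let $\mathcal P$ be the set of $p$ for which $\min_{k\le n+1}\rho_k\le R/2$. By Lemma 2.4 this set is closed and does not depend on the signs. Outside it, (4.2) follows from (4.1).

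For $p\in\mathcal P$ inequality (2.4) holds. Integrate it over $\mathcal P$ against

$$\frac{dR}R=\ln(1/g)\,\frac{dp}{p^2}.$$

A positive step $\alpha_k$ contributes at most $\int_{\alpha_k/g}^\infty\alpha_kR^{-2}\,dR=g$ to the left side. Hence

$$\frac{\pi(\mathcal P)\ln(1/g)}{2g}\le ng,$$

and so $\pi(\mathcal P)\le2\varepsilon\ln n/\ln(1/g)\le6\varepsilon$. □

**Corollary 4.2.** *Let a deterministic schedule be chosen for each horizon $n$. Then:*

*i) for almost every $p\ge1$, $\ \limsup_{n\to\infty}(n/\ln n)^{1/p}\Delta_n(p)^2>0$;*

*ii) the set of $p$ with $\Delta_n(p)^2=O(n^{-1/p})$ is at most countable.*

**Proof.** If the upper limit in i) is zero, then for each $\varepsilon$ the exponent $p$ lies in the exceptional set of Theorem 4.1 for all large $n$. By Fatou's lemma such exponents have measure at most $6\varepsilon$. Letting $\varepsilon\to0$ proves i).

By (4.1), for every $p$ in ii) there is a positive integer $A$ such that

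$$\min_{k\le n+1}\rho_k\le\tfrac12(A/n)^{1/(2p)}\quad\text{for all large }n.$$

Suppose that $p_1<\dots<p_m$ share the same $A$. Put $g=\sqrt{A/n}$ and $R_i=g^{1/p_i}$. For large $n$ we have $R_{i+1}\ge2R_i$. Add the $m$ inequalities (2.4). Each step contributes at most $g+g/2+\dots\le2g$, so $m/(2g)\le2ng$. Thus $m\le4A$, which proves ii). □

The lower bound is attained by halving the step at equal intervals. This idea is due to earlier work [3,13]. We include the proof for the present classes of mappings.

**Proposition 4.3.** *Let $n\ge2$, $J=\lceil\log_2n\rceil$ and $m=\lfloor n/J\rfloor$. For $j=1,\dots,J$ in turn, use the step $2^{-j}$ in (1.5) exactly $m$ times, and let the remaining steps be zero. If $T$ is weakly contractive or weakly sub-contractive with modulus $\phi$, and $\phi(r)\ge(\sigma+D)/\sqrt m$, then*

$$E\|x_{n+1}-x^*\|^2\le57r^2.$$

*For $\phi(t)=ct^p$ the error is therefore $O((\ln n/n)^{1/p})$.*

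**Proof.** Put $\lambda_k=E\|x_k-x^*\|^2$, $V=(\sigma+D)^2$ and $\mu=\phi(r)/(2r)\le1/2$. Then $V/(\mu^2m)\le4r^2$. If $\mu m<2$, this implies $D^2\le4r^2$, and there is nothing to prove.

Nonexpansiveness gives $\|Fx\|^2\le2\langle Fx,x-x^*\rangle$. Since $\alpha_k\le1/2$, Lemma 2.1 yields

$$\lambda_{k+1}\le\lambda_k-\alpha_k\max\{0,\mu(\lambda_k-r^2)\}+\alpha_k^2\sigma^2. \tag{4.3}$$

Let $i$ be the largest integer with $2^{-i}\mu m\ge2$. Then $0\le i\le J$ and $2^{-i}<4/(\mu m)$.

Let $w_j$ be the positive part of $\lambda_k-r^2$ after block $j$, with $w_0\le D^2$. For $1\le j\le i$, (4.3) gives $w_j\le e^{-2}w_{j-1}+2^{-j}\sigma^2/\mu$. By induction $w_j\le2^{1-j}V/\mu$, and so $w_i\le8V/(\mu^2m)$.

The later blocks add at most $m\sigma^24^{-i}/3\le6V/(\mu^2m)$. Hence $\lambda_{n+1}\le r^2+14V/(\mu^2m)\le57r^2$. □

## 5. Adaptation without Logarithmic Loss

The logarithm in Section 4 arises because a separate share of the observations is spent on each possible scale of the error. To avoid this, we estimate a direction accurately, displace the current point along it, and test whether the resolvent brings the point back. Long displacements produce strong signals, so they can be tested cheaply. A displacement that is undone plays the role of a sign change on the line.

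It is convenient to work in a more general setting. Let $M$ be a maximal monotone operator with domain $G$ and $0\in Mx^*$. Assume that an observation at $x\in G$ has, conditionally on the past, mean in $Mx$ and second moment at most $L^2$. Put

$$B=L+2D,\qquad J_t=(I+tM)^{-1}.$$

We use the standard facts [17] that $J_t$ maps all of $H$ into $G$, that $(w-J_tw)/t\in M(J_tw)$, and that $I-J_t$ is nonexpansive. In particular, $\|w-J_tw\|\le\|w-x^*\|$.

The first lemma uses the majority selection of Nemirovski and Yudin [18]. Its combination with proximal steps appears in [19].

**Lemma 5.1.** *Let $t\ge1$, $y\in G$, $\|w-y\|\le tD$, $0<\epsilon\le B$ and $m\in\mathbb N$. From at most $73mB^2/\epsilon^2$ observations one can compute $\hat z\in G$ such that, conditionally on the past,*

$$P\big(\|\hat z-J_tw\|>t\epsilon\big)\le2^{-m/2}.$$

**Proof.** Put $z=J_tw$. Starting from $x_1=y$, iterate

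$$x_{i+1}=Pr_G\Big(x_i-\frac ti\Big[g_i+\frac{x_i-w}t\Big]\Big),$$

where $g_i$ is the observation at $x_i$. The bracket has conditional second moment at most $B^2$. By monotonicity, the inner product of its conditional mean with $x_i-z$ is at least $\|x_i-z\|^2/t$. So $\lambda_i=E\|x_i-z\|^2$ satisfies

$$\lambda_{i+1}\le(1-2/i)\lambda_i+t^2B^2/i^2,$$

and induction gives $\lambda_{i+1}\le t^2B^2/i$. After $\lceil72B^2/\epsilon^2\rceil$ steps, the error exceeds $t\epsilon/3$ with probability at most $1/8$.

Make $m$ such runs. Select the first result that has more than half of the results within distance $2t\epsilon/3$. If there is none, select the first result. Except with probability $2^m8^{-m/2}=2^{-m/2}$, more than half of the results are within $t\epsilon/3$ of $z$. In that case the selected one is within $t\epsilon$ of $z$. □

The second lemma is the substitute for a sign change. Two nearly opposite values of $M$ show how large $t$ must be to reduce the residual.

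**Lemma 5.2.** *Let $\delta>0$, $-v\in Mz$ and $a\in Mz'$. Suppose that $\|v\|\le\delta$ and $\|\lambda a-v\|\le\delta/8$ for some $\lambda>0$. If $t>0$ and $t\delta\ge36\|z'-z\|$, then*

$$\|z-J_tz\|\le t\delta/4.$$

**Proof.** Write $J_tz=z+t\bar v$ and $e=z'-z$, so that $-\bar v\in M(z+t\bar v)$. Suppose that $\|\bar v\|>\delta/4$. Then $t\|\bar v\|\ge\|e\|$. Monotonicity, applied to this pair and to each of the two given pairs, gives

$$\langle v,\bar v\rangle\ge\|\bar v\|^2,\qquad\langle a,e-t\bar v\rangle\ge\langle\bar v,t\bar v-e\rangle\ge0.$$

Therefore

$$\tfrac98\delta\|e\|\ge\langle\lambda a,e\rangle\ge t\langle\lambda a,\bar v\rangle\ge t\|\bar v\|\big(\|\bar v\|-\delta/8\big)>t\delta^2/32.$$

This contradicts $t\delta\ge36\|e\|$. □

**The procedure.** Given $n$, put

$$\gamma=B/\sqrt n,\qquad\eta=2^{-10},\qquad\delta_j=2^{-j}D.$$

Let $K$ be the least nonnegative integer with $\delta_K<2^{18}\gamma$. For $0\le j<K$, a *call of level $j$* is an application of Lemma 5.1 with $\epsilon=\eta\delta_j$ and $m=48(K-j)$. The call is *correct* if its error is at most $t\eta\delta_j$.

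Start with any $y_0\in G$ and $t_0=1$. For $k=0,\dots,K-1$ perform the following stage.

1) Estimate $J_{t_k}y_k$ by a call of level $k$. Let $y_{k+1}$ be the projection of the estimate onto the ball with center $y_k$ and radius $t_k\delta_k$. Put $u=(y_{k+1}-y_k)/(t_k\delta_k)$.

2) Put $\ell_0=16D$. For $j=0,\dots,k$ make a *probe*: estimate

$$J_{\ell_j/\delta_j}(y_{k+1}+\ell_ju)$$

by a call of level $j$. If the estimate is within $\ell_j/16$ of $y_{k+1}$, say that the probe *returns* and put $\ell_{j+1}=\ell_j/2$. Otherwise put $\ell_{j+1}=\ell_j$.

3) Put $t_{k+1}=\max\{t_k,\ 4\ell_{k+1}/\delta_{k+1}\}$.

The output is $y_K$. We always have $y_k\in G$, $\|u\|\le1$, $t_k\ge1$ and $\ell_j/\delta_j\ge16$, so Lemma 5.1 applies to every call.

**Proposition 5.3.** *The procedure uses at most $n$ observations. Suppose that for some $r\ge\gamma$*

$$\|z-x^*\|\le r\max\{1,\|a\|/\gamma\}\quad\text{whenever }a\in Mz. \tag{5.1}$$

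*Then $E\|y_K-x^*\|^2\le Cr^2$ with an absolute constant $C$.*

**Proof.** *Cost.* If $K=0$, no observation is made. Otherwise $\delta_K\ge2^{17}\gamma$. There are $i+1$ calls of level $K-i$, so the number of observations is at most

$$\frac{73\cdot48\,B^2}{\eta^2\delta_K^2}\sum_{i\ge1}i(i+1)4^{-i}\le\frac{2^{33}B^2}{\delta_K^2}\le n.$$

Put $\tau=r/\min\{\gamma,\delta_K\}$. Then $\tau\ge1$ and $\tau\delta_K\le2^{18}r$. By (5.1),

$$a\in Mz,\quad\|a\|\le\epsilon,\quad\epsilon\ge\delta_K\quad\Longrightarrow\quad\|z-x^*\|\le\tau\epsilon. \tag{5.2}$$

*Long probes return.* Fix a stage $k$ and put $R=\|y_{k+1}-x^*\|$. Consider a correct probe with $\ell_j\ge\max\{100\tau\delta_j,50R\}$. Let $w=y_{k+1}+\ell_ju$ and $z'=J_{\ell_j/\delta_j}w$. Then $\|w-z'\|\le\|w-x^*\|\le2\ell_j$, so $Mz'$ contains a vector of norm at most $2\delta_j$. By (5.2), the distance from the estimate to $y_{k+1}$ is at most

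$$\eta\ell_j+2\tau\delta_j+R<\ell_j/16.$$

Thus the probe returns. Since $\ell_0\le200\tau\delta_0$, induction on $j$ gives

$$\ell_j\le\max\{200\tau\delta_j,\ 50R\}, \tag{5.3}$$

provided that the probes of levels below $j$ in this stage are correct.

*Correct stages.* We show that a stage in which all calls are correct preserves the property

$$\|y_k-J_{t_k}y_k\|\le t_k\delta_k,\qquad t_k\le800\tau. \tag{5.4}$$

It holds for $k=0$. Assume it for $k$, and put $z=J_{t_k}y_k$ and $v=(z-y_k)/t_k$. Then $-v\in Mz$ and $\|v\|\le\delta_k$. The point $z$ lies in the ball of step 1), so projecting onto that ball does not increase the error. Hence

$$\|y_{k+1}-z\|\le\eta t_k\delta_k,\qquad\|\delta_ku-v\|\le\eta\delta_k. \tag{5.5}$$

By (5.2) and (5.5), $R\le\tau\delta_k+800\eta\tau\delta_k\le2\tau\delta_k$. Now (5.3) gives $\ell_{k+1}\le200\tau\delta_{k+1}$, and therefore $t_{k+1}\le800\tau$.

The probe of level $0$ always returns, since $\ell_0/16=D$. Take the last probe that returns. Its length is

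$$\ell=2\ell_{k+1}\le t_{k+1}\delta_k/4.$$

Let $w=y_{k+1}+\ell u$, and let $z'$ be the exact resolvent value in this probe. Then $\|z'-y_{k+1}\|\le(1/16+\eta)\ell$. The vector $\delta_k(w-z')/\ell$ is a positive multiple of an element of $Mz'$. By (5.5),

$$\Big\|\frac{\delta_k(w-z')}\ell-v\Big\|\le\Big(\frac1{16}+2\eta\Big)\delta_k\le\frac{\delta_k}8,$$

$$\|z'-z\|\le\Big(\frac1{16}+\eta\Big)\ell+\eta t_k\delta_k\le\frac{t_{k+1}\delta_k}{36}.$$

Lemma 5.2 yields $\|z-J_{t_{k+1}}z\|\le t_{k+1}\delta_k/4$. Since $I-J_{t_{k+1}}$ is nonexpansive,

$$\|y_{k+1}-J_{t_{k+1}}y_{k+1}\|\le(1/4+\eta)\,t_{k+1}\delta_k\le t_{k+1}\delta_{k+1}.$$

This proves (5.4) for $k+1$.

*Incorrect calls.* Let $h$ be the lowest level of an incorrect call in the whole procedure, and let $h=K$ if there is none. By Lemma 5.1,

$$P(h=K-i)\le(i+1)2^{-24i},\qquad i\ge1. \tag{5.6}$$

The stages $k<h$ use only levels below $h$, so (5.4) holds for $k=h$. For $h\le k\le K$ put

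$$Q_k=\max\{\tau\delta_h,\ \|y_k-x^*\|,\ t_k\delta_k\}.$$

By (5.2) and (5.4), $Q_h\le801\tau\delta_h$.

In a stage $k\ge h$, the projection in step 1) ensures that $\|y_{k+1}-x^*\|\le2Q_k$. The probes of levels below $h$ are still correct, so (5.3) gives $\ell_{k+1}\le\ell_h\le200Q_k$. By step 3), $Q_{k+1}\le800Q_k$. Consequently

$$Q_K\le801\cdot1600^{K-h}\,\tau\delta_K. \tag{5.7}$$

Since $1600^2<2^{22}$, (5.6) and (5.7) give

$$E\|y_K-x^*\|^2\le(801\tau\delta_K)^2\Big(1+\sum_{i\ge1}(i+1)4^{-i}\Big)\le2\,(801\cdot2^{18})^2r^2.\qquad\square$$

**Theorem 5.4.** *There are an absolute constant $C$ and a method, depending only on $G$, $D$, $\sigma$ and $n$, with the following property. Let $T:G\to H$ have a fixed point $x^*$ and be weakly contractive or weakly sub-contractive with any modulus $\phi$, and let (1.4) hold. Then the method uses at most $n$ observations, and its output $\hat x_n$ satisfies*

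$$E\|\hat x_n-x^*\|^2\le Cr^2\quad\text{for every }r\text{ with }\phi(r)\ge\frac{\sigma+D}{\sqrt n}. \tag{5.8}$$

*In particular, its error is $O(n^{-1/p})$ for $\phi(t)=ct^p$, simultaneously for all $p\ge1$.*

**Proof.** Let $M=F+N_G$, where $N_G$ is the normal cone operator. It is monotone. The inclusion $w\in z+tMz$ is equivalent to

$$z=Pr_G\Big(\frac{w+tTz}{1+t}\Big),$$

which is solvable by the contraction principle. So $M$ is maximal monotone.

We can take $L=2D+\sigma$. Then $\gamma=(4D+\sigma)/\sqrt n\le4\phi(r)\le4r$. If $a\in Mz$ and $\|z-x^*\|\ge r$, Lemma 2.1 gives

$$\|a\|\,\|z-x^*\|\ge\langle Fz,z-x^*\rangle\ge\frac\gamma{8r}\|z-x^*\|^2.$$

Thus (5.1) holds with $8r$ in place of $r$, and Proposition 5.3 applies. □

The same procedure removes, in the Hilbert space setting, the logarithmic factor from the adaptive rate of [3].

**Corollary 5.5.** *Let $\Phi$ be a continuous convex function on $H$, let $G$ have diameter exactly $D>0$, and let $x^*\in G$ satisfy*

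$$\Phi(x)-\Phi(x^*)\ge\mu\|x-x^*\|^{p+1},\qquad x\in G,$$

*where $\mu>0$ and $p\ge1$. Suppose that conditionally unbiased subgradients with second moment at most $L^2$ are available on $G$. A method that knows $G$, $L$ and $n$, but neither $\mu$ nor $p$, finds from at most $2n$ observations a point $\bar x\in G$ with*

$$E\,\Phi(\bar x)-\Phi(x^*)\le C\,\frac L{\sqrt n}\Big(\frac L{\mu\sqrt n}\Big)^{1/p},$$

*where $C$ is absolute.*

**Proof.** Multiply $\Phi$ by a constant so that $L=D$. Take $M=\partial\Phi+N_G$ and $r_0=(L/(\mu\sqrt n))^{1/p}$. Here $\gamma=3L/\sqrt n$.

If $a\in Mz$, then $\mu\|z-x^*\|^p\le\|a\|$, and so $\|z-x^*\|\le r_0\max\{1,3\|a\|/\gamma\}$. Some $z\in G$ has $\|z-x^*\|\ge D/3$, and $Mz$ contains a vector of norm at most $L$. This gives $\gamma\le9r_0$. Hence Proposition 5.3 applies with $r=9r_0$.

After the procedure, make $n$ projected subgradient steps from $y_K$ with the constant step $t_K/n$. Let $\bar x$ be the mean of the $n$ points at which these observations are taken. For any $z\in G$ determined before this last run, telescoping the squared distances to $z$ gives

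$$E[\Phi(\bar x)\mid\text{past}]-\Phi(z)\le\frac{\|y_K-z\|^2}{2t_K}+\frac{t_KL^2}{2n}.$$

Choose $z=J_{t_h}y_h$, with $h$ as in the proof of Proposition 5.3. By (5.2) and (5.4), $\Phi(z)-\Phi(x^*)\le\tau\delta_h^2$. Also $L^2/n\le\delta_K^2$ and

$$\|y_K-z\|\le t_h\delta_h+\sum_{k=h}^{K-1}t_k\delta_k\le3t_K\delta_h.$$

So the conditional error is at most $(\tau+5t_K)\delta_h^2\le6\cdot4^{K-h}\delta_KQ_K$. By (5.6) and (5.7), its expectation is at most an absolute multiple of $\tau\delta_K^2\le2^{36}r\gamma$. □

**Remark 5.6.** The constants in this section are very large, and we make no claim of practical efficiency. The horizon need not be known: one can run the procedure with budgets $1,2,4,\dots$ and report the last completed output. The procedure does not certify its own accuracy, in agreement with the impossibility result in [12].

The lower bounds of Sections 3 and 4 concern the recursion (1.5). Their examples are infinite-dimensional and have the fixed point on the boundary of the domain. We do not know whether (1.5) itself can attain (5.8) when its steps depend on the observations and are allowed to increase.
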